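\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\In}{\mathcal{E}_{\mathrm{in}}}
\newcommand{\Rsel}{\mathcal{R}_{\mathrm{sel}}}
\newcommand{\Rlink}{\mathcal{R}_{\mathrm{link}}}
\newcommand{\Rdel}{\mathcal{R}_{\mathrm{del}}}
\newcommand{\val}{\mathrm{val}}

\begin{document}
\title{Arbitrarily Varying Networks with Arbitrary Demands:\\ Shared Secrets Reduce Byzantine Relays to Selective Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a known network of noiseless links in which an omniscient, computationally unbounded adversary controls an unknown set of relays, while sources and sinks are trusted. For single-source multicast, Tian, Jaggi, Bakshi and Kosut showed that short shared secrets make this adversary no more harmful than the deletion of its nodes. We determine what secrets achieve for any number of sources and arbitrary demands, with or without cycles. Suppose that each node holds a secret that the sources also know. Then the capacity region equals that of a network with no secrets and no errors, in which faulty nodes run the code correctly but may withhold outputs and ignore a different set of inputs for each output. For a fixed network and gap to capacity, secrets of $O(\log^2N)$ bits suffice at blocklength $N$, and no other arrangement of secrets enlarges the region. The proof adds in-network verification to an arbitrary nonlinear code at an arbitrarily small loss of rate. The node-deletion bound is tight for all demands if the honest nodes always remain strongly connected. It is not tight in general: in an acyclic three-unicast network, one Byzantine relay leaves sum capacity $2$, although sum rate $3$ survives arbitrary link failures at any one relay.
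\end{abstract}

\section{Introduction}
\label{sec:intro}
Network coding~\cite{ACLY} lets relays combine packets, so a single corrupted packet can spread through a network. For multicast with an adversary on any $z$ unit-capacity links, the optimal rates are known and are attained efficiently~\cite{YC,Jaggi}. Adversaries that occupy nodes are much harder to handle. They can make nonlinear codes necessary~\cite{KTT}, and error correction on restricted sets of links is as hard as multiple unicast~\cite{HLK}. Even small families of such networks are still being worked out~\cite{HKKR}.

Tian, Jaggi, Bakshi and Kosut~\cite{TJBK} found that a little shared randomness removes this difficulty for single-source multicast. If the source shares a secret with each node, relays can test linear combinations against a hash and drop those that fail. This attains the \emph{erasure outer bound}, the capacity left after deleting the adversary's nodes. Related filtering schemes without prior secrets were given by Kosut and Kao~\cite{KK} for multicast against causal adversaries, and by Sayyari and Langberg~\cite{SL} for key distribution and multicast against adversaries with a limited view.

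Whether secrets turn errors into erasures in general is a different question. With several sources and different demands, linear codes do not attain capacity~\cite{DFZ}. A packet may be a nonlinear function of messages that no single source knows, so no source can hash it. Homomorphic authentication codes for network coding~\cite{AB,LM} cover only linear combinations. The equivalence theorems of Kosut and Kliewer~\cite{KKl} allow general demands, but they treat independent point-to-point channels whose adversary sees neither messages nor transmissions.

We answer this question for networks of noiseless links with known topology and trusted terminals. If each node has a short secret known to all the sources, the capacity region against an omniscient adversary is exactly the capacity region under \emph{selective erasures}. In this fault model a bad node cannot alter data or the code. It can withhold an output, or compute it as if some inputs were missing, and it makes this choice separately for each output. On an acyclic graph the number of such choices does not depend on the blocklength, so the arbitrarily varying network becomes a finite compound network. Ordinary link failures would give the wrong answer: we exhibit a network in which a relay lowers the capacity by telling different neighbours different stories, whatever secrets are available. We also show that the erasure outer bound is tight for multi-source multicast on acyclic graphs, and for all demands when the honest nodes stay strongly connected.

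The construction combines several known ideas. Translations between benign and Byzantine faults, and the role of equivocation in them, are familiar in distributed computing~\cite{NT,CJKR}, where link rates are not preserved. Proof-carrying data~\cite{CT} certifies general computations under computational assumptions. We stack copies of a code as in~\cite{KEM}, and inspect a few secret copies in the manner of the watchlists of~\cite{IPS}. Our signatures are the polynomial codes of~\cite{DFY} with secret evaluation points as in~\cite{HSZI}, and acceptance thresholds that loosen at each hop appear in~\cite{PW}. To our knowledge the exact equivalence, the fault model that makes it exact, and the separation from link failures are new.

Section~\ref{sec:example} presents the separating example and outlines the scheme. Section~\ref{sec:model} gives the model, Section~\ref{sec:results} the results and Section~\ref{sec:code} the construction. Section~\ref{sec:discussion} contains two extensions. The proofs are in the appendices.

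\section{An Illustrative Example}
\label{sec:example}
For $j=0,1,2$, source $s_j$ sends a message $M_j$ to sink $t_j$ at rate $R_j$. The relays are $v$ and, for $i=1,2$, the nodes $u_i,w_i,w_i'$. For each $i=1,2$ there are ten links of unit capacity:
\begin{equation}
\begin{gathered}
s_i\to u_i,\quad u_i\to t_i,\quad u_i\to v,\quad v\to t_i,\quad v\to w_i,\\
s_i\to w_i,\quad s_0\to w_i,\quad w_i\to w_i',\quad w_i'\to t_i,\quad w_i'\to t_0.
\end{gathered}
\label{eq:net}
\end{equation}
The link $w_i\to w_i'$ is both a route for $M_0$ and a backup for $M_i$. The adversary, Calvin, controls any one relay.

\subsection{Previous Work}
The erasure outer bound of~\cite{TJBK} allows the rates $(1,1,1)$. These rates even survive the failure of an unknown set of links at an unknown relay, by the following code.

Each packet has a short tag naming the message it carries, if any. Node $u_i$ forwards $M_i$. Node $v$ forwards $M_i$ to $t_i$, and reports to $w_1$ and $w_2$ the set of indices $i$ for which it lacks $M_i$. Node $w_i$ forwards $M_i$ if it receives the report $\{i\}$, and forwards $M_0$ otherwise. Node $w_i'$ copies its input.

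If the failures are at $u_i$, then $M_i$ arrives through $v$ or $w_i$, and $M_0$ through $w_{3-i}$. If they are at $w_i$ or $w_i'$, the report is empty and $M_0$ arrives through $w_{3-i}$. If they are at $v$, there is only one report, so at least one of $w_1,w_2$ forwards $M_0$. Whenever the failures are not at $u_i$, the message $M_i$ arrives directly.

\subsection{Our Model and Scheme Sketch}
A Byzantine $v$ can do more. It can treat $w_1$ as though $u_1$ were silent, and treat $w_2$ as though $u_2$ were silent. An honest $v$ could have sent either packet, so no authentication exposes it. Both bottlenecks then switch to their backup role, and $M_0$ is lost. Theorem~\ref{thm:gap} shows that this attack limits every code to $R_0+R_1+R_2\le2$.

Our main result is that secrets confine Calvin to attacks of this kind. We take any code that tolerates them and run many copies, called \emph{layers}, in parallel.

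\textbf{Source encoder:} Each source spreads its messages over the layers with an error-correcting code. For every node, it attaches its own inputs in a few secret layers, encrypted for that node.

\textbf{Verify-and-encode at intermediate nodes:} Each packet has a signed history of the inputs that were used and dropped upstream. From the history and the samples, a node recomputes the packet in its secret layers. It drops the packet if there are too many disagreements. This test uses no algebraic property of the code. The tolerance grows along the network, so Calvin cannot push an honest node's packet over the next node's threshold.

\textbf{Decoder:} A sink obtains, in almost all layers, what it would have received under one selective erasure pattern. The outer code repairs the remaining layers.

\section{Definitions and Network Model}
\label{sec:model}
\subsection{Definitions}
We write $[k]=\{1,\dots,k\}$, and $\log$ has base $2$. Let $\G=(\V,\E)$ be a directed graph, with parallel links allowed. The links entering $v$ form the set $\In(v)$. Deleting a set $Z$ of nodes gives the graph $\G_Z$. A link \emph{touches} $Z$ if one of its ends is in $Z$. The quantity $\text{min-cut}(S,t;\G_Z)$ is the least total capacity of links separating $t$ from the set $S$ in $\G_Z$, and is infinite if $t\in S$. The erasure symbol is $\bot$.

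\subsection{Network Model}
\textbf{Network:} Link $e$ has capacity $c_e>0$. The messages $M_1,\dots,M_J$ are independent and uniform. Each originates at one source and is demanded by an arbitrary set of sinks. A nonempty family $\Z$ lists the sets of nodes that Calvin may control. These sets contain no source or sink. The code may depend on $\G$ and $\Z$. We first take $\G$ acyclic.

\textbf{Shared secrets:} With \emph{source-shared secrets}, each node $v$ has an independent uniform secret $\mathbb{S}_v$, known to $v$ and to all the sources. For one source this is the model of~\cite{TJBK}. With \emph{arbitrary secrets}, the nodes hold random variables of any size and joint distribution, independent of the messages. These include any private randomness.

\textbf{Code:} In a code of blocklength $N$, message $M_j$ has $k_j$ bits and rate $k_j/N$. Link $e$ carries a word of $n_e\le c_eN$ bits. An encoder $f_e$ computes this word from the messages, secrets and incoming words at the tail of $e$. Each sink decodes from the information it holds.

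\textbf{Adversary model:} Calvin controls a set $Z\in\Z$. Nodes outside $Z$ are \emph{honest}. He knows the code, the messages and the secrets held by $Z$, and sees every word as soon as it is produced. He activates the honest nodes one at a time, in an adaptively chosen order in which each node follows its honest ancestors. Just before activating $w$, he chooses the words on the links from $Z$ to $w$. Thus he sees entire packets before he acts.

\textbf{Code metrics:} The error probability $P_e$ is the probability that some sink decodes incorrectly, maximized over $Z$ and Calvin's strategy. A vector $R\ge0$ is \emph{achievable} if for every $\epsilon>0$ some code has rates at least $R_j-\epsilon$ and $P_e\le\epsilon$.

\textbf{Erasure model:} An \emph{erasure code} is a deterministic code without secrets whose encoders and decoders also accept $\bot$ as an incoming word.

\begin{mydef}[Selective erasures]
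A \emph{$Z$-path} is a directed path with at least one link, whose last node is outside $Z$ and whose interior nodes are all in $Z$. A \emph{pattern} is a pair $(Z,\Phi)$, where $Z\in\Z$ and $\Phi$ is a set of $Z$-paths, each containing a node of $Z$. For a $Z$-path $P$ with first link $e$ and first node $u$, define recursively
\begin{equation}
Y_P=\begin{cases}
\bot, & P\in\Phi,\\
f_e\big(M_{(u)},(Y_{e'})_{e'\in\In(u)}\big), & P\notin\Phi,\ u\notin Z,\\
f_e\big((Y_{e'P})_{e'\in\In(u)}\big), & P\notin\Phi,\ u\in Z.
\end{cases}
\label{eq:pattern}
\end{equation}
Here $M_{(u)}$ denotes the messages originating at $u$, and $e'P$ is $e'$ followed by $P$. Each link $e$ entering an honest node is itself a $Z$-path, and under the pattern it delivers $Y_e$.
\end{mydef}

In words, a bad node runs a separate correct copy of itself for each route by which its output leaves $Z$, and some links of each copy are disconnected. If $Z=\{v\}$, a pattern erases some outputs of $v$ and hides a set of inputs from each remaining output. The number $\Pi$ of patterns depends only on $\G$ and $\Z$.

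Let $\Rsel$ be the set of rate vectors achievable by erasure codes, with the error probability maximized over patterns. Define $\Rlink$ likewise for ordinary failures, in which a set of links touching some $Z\in\Z$ is erased. Let $\Rdel$, the erasure outer bound, be the intersection over $Z\in\Z$ of the fault-free capacity regions of the graphs $\G_Z$. An ordinary failure is the pattern consisting of all $Z$-paths that begin with a failed link, and erasing all links leaving $Z$ deletes $Z$. Hence
\[
\Rsel\subseteq\Rlink\subseteq\Rdel .
\]

\textbf{Networks with cycles:} A code now has $T$ rounds. In each round link $e$ carries at most $c_en$ bits, computed from earlier rounds, and $N=nT$. Calvin sees the honest words of a round before choosing his own. This is a code on the acyclic time expansion $\G^T$, which has nodes $(v,r)$ for $0\le r\le T$. It has a link from $(u,r-1)$ to $(v,r)$ for each link $u\to v$, and a \emph{memory link} of unrestricted word length from $(v,r-1)$ to $(v,r)$. Messages start at time $0$, decoding occurs at time $T$, and Calvin controls $Z\times\{0,\dots,T\}$. Erasure codes and patterns are those of $\G^T$, for any $T$. The number of patterns depends on $T$ but not on $n$.

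\section{Main Results}
\label{sec:results}
The first two theorems apply to every network of Section~\ref{sec:model}, with or without cycles, and to all demands.

\begin{theorem}\label{thm:ach}
Let $R\in\Rsel$ and $\epsilon>0$. For all large $N$ there is a code with source-shared secrets satisfying
\begin{itemize}
\item $k_j/N\ge R_j-\epsilon$ for every $j$,
\item $P_e\le1/N$,
\item each secret has $O(\log^2N)$ bits,
\item every node runs in time polynomial in $N$.
\end{itemize}
The constants depend on the network, $R$ and $\epsilon$. If $\G$ has cycles, then $N$ ranges over the large multiples of a fixed $T$.
\end{theorem}

\begin{theorem}\label{thm:conv}
Every rate vector achievable with arbitrary secrets lies in $\Rsel$. This holds even if Calvin sees only the secrets held by $Z$ and the words entering $Z$.
\end{theorem}

Thus $\Rsel$ is the randomized capacity region. Longer or more elaborate secrets do not enlarge it, and Calvin gains nothing from omniscience. The next theorem shows that neither simpler erasure model can replace $\Rsel$.

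\begin{theorem}\label{thm:gap}
In network~\eqref{eq:net} with any one relay faulty, $\Rlink=\Rdel=[0,1]^3$, whereas
\[
\Rsel=\{R\in[0,1]^3: R_0+R_1+R_2\le2\}.
\]
\end{theorem}

In two broad cases the erasure outer bound is nevertheless the answer.

\begin{theorem}\label{thm:tight}
The randomized capacity region equals $\Rdel$ in each of the following cases.
\begin{itemize}
\item[(a)] $\G$ is acyclic and every sink demands every message. The region is then given by
\[
\sum_{j\in I}R_j\le\textup{min-cut}(\{s_j:j\in I\},t;\G_Z)
\]
for all $I\subseteq[J]$, all sinks $t$ and all $Z\in\Z$, where $s_j$ is the source of $M_j$.
\item[(b)] The demands are arbitrary and $\G_Z$ is strongly connected for every $Z\in\Z$.
\end{itemize}
\end{theorem}

Part (a) with one source is the capacity formula of~\cite{TJBK}.

\section{Coding with shared secrets}
\label{sec:code}
In this section $\G$ is acyclic. Number its nodes $1,\dots,\nu$ in topological order, and let $\Delta\ge1$ bound the in-degrees. The scheme has an integer parameter $\lambda\ge1$ and a tolerance $\eta\in(0,1)$. Put
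\begin{equation}
\theta_w=\eta\,(3\Delta)^{w-\nu-1},\qquad\text{so that}\quad
3\Delta\theta_w\le\eta\quad\text{and}\quad 3\Delta\theta_u\le\theta_w\ \text{ for }u<w.
\label{eq:theta}
\end{equation}
A \emph{layered code} consists of erasure codes $f^1,\dots,f^L$ with common message and word lengths. The input of source $s$ in layer $\ell$ is $U_s^\ell$. For other nodes $U_v^\ell$ is empty.

\begin{mydef}[Views]
A \emph{view} of $v$ is a tuple $\tau=(\tau(e))_{e\in\In(v)}$, where each $\tau(e)$ is $\bot$ or a view of the tail of $e$. We regard it as a tree rooted at $v$. For a link $e$ leaving $v$, put $\val_e^\ell(\bot)=\bot$ and
\[
\val_e^\ell(\tau)=f_e^\ell\Big(U_v^\ell,\big(\val_{e'}^\ell(\tau(e'))\big)_{e'\in\In(v)}\Big).
\]
\end{mydef}

This value depends only on the layer-$\ell$ inputs of the sources that occur in $\tau$.

\begin{mydef}[Certificates]
A \emph{certificate} of $u$ is a pair $(\mu,\sigma)$. The \emph{body} $\mu$ lists, for each $e\in\In(u)$, either $\bot$ or a certificate of the tail of $e$. If $u$ is a source, the body also contains strings $(\Gamma_{u,w})_{w\in\V}$, each as long as $\lambda$ layer inputs of $u$. The \emph{signature} $\sigma$ is a polynomial of degree less than $\nu$ over a field $\F_u$.
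\end{mydef}

The fields are chosen in topological order. Encode the bodies of $u$ as bit strings of a fixed length. Let $\F_u$ be the smallest binary field that holds these strings and has at least $2^\lambda$ elements, and treat $\mu$ as an element of $\F_u$. For a fixed graph and fixed layer input lengths, certificates have $O(\lambda)$ bits.

\textbf{Shared secrets:} The secret $\mathbb{S}_w$ has the following independent uniform parts:
\begin{itemize}
\item a \emph{signing key} $(a_w,b_w)$, two polynomials of degree less than $\nu$ over $\F_w$;
\item a \emph{test point} $y_{u,w}\in\F_u$ for each node $u$;
\item \emph{sample positions} $p_{w,1},\dots,p_{w,\lambda}\in[L]$;
\item a separate one-time pad for each of the strings $C_w$ and $\Gamma_{s,w}$ below;
\item a \emph{header key} $(\xi_w,\alpha_w,\beta_w)\in I_w\times\F_0\times\F_0$.
\end{itemize}
Here $\F_0$ is a binary field of size $2^{O(\lambda)}$, large enough to hold the string $C$ below and to contain disjoint public subsets $I_1,\dots,I_\nu$ of size $2^\lambda$.

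\textbf{Source encoder:} Source $s$ encrypts the samples $(U_s^{p_{w,i}})_{i\in[\lambda]}$ to obtain $\Gamma_{s,w}$. It encrypts the verification values $\big(a_u(y_{u,w}),b_u(y_{u,w})\big)_{u\in\V}$ to obtain $C_w$. It sets $C=(C_w)_{w\in\V}\in\F_0$ and interpolates the polynomial $h$ of degree less than $\nu$ with
\begin{equation}
h(\xi_w)=\alpha_w+\beta_wC\qquad(w\in\V).
\label{eq:header}
\end{equation}
The pair $(C,h)$ is the \emph{header}. All sources compute the same header.

\textbf{Verify-and-encode at intermediate nodes:} A packet has a payload of $L$ words, a certificate of its sender, and possibly a header. Malformed packets are discarded. Every honest node $w$, including the terminals, proceeds as follows.
\begin{enumerate}
\item A source is \emph{active} and uses its own header. Any other node is active if some received header satisfies its equation in~\eqref{eq:header}, and it uses the first such header. An active node decrypts its verification values.

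\item An inactive node keeps exactly those packets whose certificates contain no certificate of a source, at any depth including the top. It skips to step 5, with zero payloads and no header.

\item An active node declares a certificate $(\mu,\sigma)$ of $u$ \emph{valid} if
\begin{equation}
\sigma(y_{u,w})=a_u(y_{u,w})+\mu\,b_u(y_{u,w}).
\label{eq:sig}
\end{equation}
The view of $\bot$, or of an invalid certificate, is $\bot$. The view of a valid certificate is the tuple of the views of the entries of its body. Let $\tau_e$ be the view of the certificate received on $e$.
\begin{itemize}
\item If $\tau_e=\bot$, the packet is discarded.
\item If $\tau_e$ is a view in which no source occurs, the packet is kept and its payload is replaced by the known words $\val_e^\ell(\tau_e)$.
\item Otherwise $w$ performs a \emph{spot check}. For each source $s$ in $\tau_e$ it decrypts $\Gamma_{s,w}$ from a valid certificate of $s$. It compares the payload with $\val_e^\ell(\tau_e)$ at $\ell=p_{w,1},\dots,p_{w,\lambda}$, and keeps the packet if and only if at most $2\theta_w\lambda$ comparisons fail.
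\end{itemize}

\item The \emph{working inputs} of $w$ are the kept payloads, with $\bot$ in every layer of a discarded packet. The outgoing payloads are obtained by applying $f^\ell$ to these inputs in each layer $\ell$.

\item The body $\mu_w$ lists the certificates of the kept packets and $\bot$ for the others. A source adds its strings $\Gamma$. Every outgoing packet carries the certificate $(\mu_w,\,a_w+\mu_wb_w)$ and, if $w$ is active, the header.
\end{enumerate}

\begin{lemma}\label{lem:sim}
Fix $\G$, $\eta$, and the message and word lengths of a layer. There is a constant $\kappa\ge1$ such that the following holds for all $L$, $\lambda$ and all layered codes with those lengths. The scheme adds at most $\kappa\lambda$ bits to each link and uses secrets of at most $\kappa\lambda\log(2L)$ bits. For all layer inputs, all $Z\in\Z$ and every strategy of Calvin, with probability at least $1-\kappa e^{-\lambda/\kappa}$ there is a single pattern $(Z,\Phi)$ with this property: every node reachable from a source in $\G_Z$ is active, and in all but $\eta L$ layers its working inputs are the words it would receive under $(Z,\Phi)$.
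\end{lemma}

\textbf{Decoder:} A sink applies the decoder of each layer to its working inputs, and then decodes an outer code. The pattern in Lemma~\ref{lem:sim} may depend on the messages, so the outer code must succeed for all patterns at once.

\begin{lemma}\label{lem:outer}
For every $\rho\in(0,1)$ there is $\gamma\in(0,1)$ with the following property. Suppose that an erasure code, possibly drawn at random independently of the messages, has message lengths $k_j$ and error probability at most $\gamma/3$ under each pattern. For all large $L$ there are a deterministic layered code with the same lengths per layer, and outer encoders and decoders running in time polynomial in $L$, such that:
\begin{itemize}
\item message $j$ has at least $(1-\rho)Lk_j$ bits;
\item for all but a fraction $\Pi e^{-2\gamma^2L/9}$ of the message tuples, every sink decodes correctly under every pattern, even if its inputs are changed in any set of at most $\gamma L/3$ layers.
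\end{itemize}
\end{lemma}

\emph{Complexity analysis:} A layer has constant size and is evaluated by table lookup. Verification takes $O(\lambda)$ further lookups and a constant number of operations in fields of $O(\lambda)$ bits. Together with the outer code, the work is polynomial in $L$ and $\lambda$.

\section{Discussion and Conclusion}
\label{sec:discussion}
With source-shared secrets, the only attack that costs rate is to drop packets and to be inconsistent about which were dropped. Lemma~\ref{lem:sim} does not depend on what the code computes, and its proof adapts to other arrangements of secrets. We record two extensions, both proved in Appendix~\ref{app:cor}.

\begin{itemize}
\item \emph{Independent secrets for different sources.} Under a reachability condition, the sources need not know the same secrets.

\begin{corollary}\label{cor:pair}
Let $\G$ be acyclic, and suppose that for each $Z\in\Z$ every node of $\G_Z$ is reachable in $\G_Z$ from some source. Then every $R\in\Rsel$ is achievable when each pair of a source and a node shares an independent secret of $o(N)$ bits, known to that pair alone.
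\end{corollary}

\item \emph{Correlated sources and function computation.} Let the sources observe components of an i.i.d.\ sequence over a finite alphabet. Each sink outputs a sequence, judged by a bounded per-letter distortion that may involve all components. An operating point specifies the number of letters per network use and an expected distortion for each sink. It is achievable if both can be met within every $\epsilon>0$ under all attacks. Computing a function with vanishing symbol error rate is a special case.

\begin{corollary}\label{cor:dist}
Let $\G$ be acyclic, and suppose that every sink is reachable from some source in every $\G_Z$. The same operating points are achievable against Calvin with source-shared secrets, against Calvin with arbitrary secrets, and by erasure codes against patterns.
\end{corollary}
\end{itemize}

The main result is an equivalence, and it gives no formula for $\Rsel$ in general. Indeed, the case $\Z=\{\emptyset\}$ is the general network coding problem. Unlike the multicast scheme of~\cite{TJBK}, our construction uses the topology, and its constants can be exponential in the size of the graph and of the underlying erasure code. We leave open the cases of corrupted sources and of function computation with vanishing block error probability.

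\appendices

\section{Proof of Lemma~\ref{lem:sim}}
\label{app:sim}
The bounds on the lengths follow from the construction. Fix the layer inputs and $Z$. By conditioning on his coins, we may take Calvin to be deterministic.

\emph{Step 1: An ideal execution.} Run Calvin's strategy with the same secrets, but change the tests at honest nodes as follows.
\begin{itemize}
\item A header is accepted if and only if it is the true header.
\item A certificate of an honest node is valid if and only if it is the one that node issued. This is well defined, because honest ancestors have already acted.
\item A certificate $(\mu,\sigma)$ of $u\in Z$ is valid if and only if $\sigma=a_u+\mu b_u$.
\item Spot checks use the true layer inputs, without decryption.
\end{itemize}
In this execution the view of a certificate does not depend on who reads it.

We change variables twice. First replace the pads of the honest nodes by the corresponding ciphertexts. Then replace $(\alpha_w)_{w\in\V}$ by $h$. Each replacement is a bijection when the other variables are fixed, so the new variables are independent and uniform. For $z\in Z$, the value $\alpha_z$ is recovered as $h(\xi_z)-\beta_zC$.

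The \emph{transcript} consists of the secrets of $Z$, the order of activation and all packets. As a function of the new variables, the ideal transcript has three properties.
\begin{itemize}
\item[(A)] It does not depend on $\xi_w$, $\beta_w$ or $(y_{u,w})_u$ for honest $w$.
\item[(B)] Up to and including the packets delivered to an honest $w$, it does not depend on the sample positions of $w$.
\item[(C)] For honest $u$, it depends on $(a_u,b_u)$ only through their values at the points $y_{u,z}$, $z\in Z$, and through the one signature $\sigma_u=a_u+\mu_ub_u$.
\end{itemize}

\emph{Step 2: Four unlikely events.} All probabilities here refer to the ideal execution, and $w$ denotes an honest node.

(i) A received header $(C',h')\ne(C,h)$ satisfies the equation of $w$ in~\eqref{eq:header}. This means $(h'-h)(\xi_w)=\beta_w(C'-C)$. If $C'\ne C$, then by (A) the probability is $1/|\F_0|$. If $C'=C$, then $\xi_w$ is a root of a nonzero polynomial of degree less than $\nu$. In both cases the probability is at most $\nu2^{-\lambda}$.

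(ii) A certificate of $u$ with $\sigma\ne a_u+\mu b_u$, received by $w$ at any depth, satisfies~\eqref{eq:sig}. By (A), the point $y_{u,w}$ is independent of the nonzero polynomial $\sigma-a_u-\mu b_u$. The probability is at most $\nu2^{-\lambda}$.

(iii) A received certificate $(\mu,\sigma)\ne(\mu_u,\sigma_u)$ of an honest $u$ satisfies $\sigma=a_u+\mu b_u$. Then $\mu\ne\mu_u$ and
\[
b_u=(\sigma-\sigma_u)/(\mu-\mu_u).
\]
Condition on all the new variables other than $(a_u,b_u)$, and on the values of $a_u,b_u$ at the points $y_{u,z}$, $z\in Z$. By (C), this fixes $\mu_u$. Now $a_u$ and $b_u$ are independent and uniform on two cosets of one subspace, the polynomials vanishing at those points. This subspace has positive dimension because $|Z|<\nu$. Hence $\sigma_u$ is independent of $b_u$, and by (C) so is the whole transcript. The displayed equality therefore has probability at most $1/|\F_u|\le2^{-\lambda}$.

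(iv) In a spot check at $w$, the observed fraction of disagreements differs by more than $\theta_w$ from the fraction over all $L$ layers. By (B) and Hoeffding's inequality, the probability is at most $2e^{-2\theta_w^2\lambda}$.

The number of headers, nested certificates and spot checks is bounded in terms of $\G$. So, for a suitable $\kappa$, none of these events occurs with probability at least $1-\kappa e^{-\lambda/\kappa}$. Assume this from now on.

The real execution then equals the ideal one, by induction over activations. Since (i) does not occur, the same nodes are active, and they decrypt the true verification values. Since (ii) and (iii) do not occur, they find the same certificates valid. In particular a valid certificate of a source is genuine, so the decrypted samples are true.

\emph{Step 3: Honest packets are kept.} For honest $w$, let $\tau_w$ be the ideal view of the certificate that $w$ issues. If $w$ is active, then $\tau_w(e)=\tau_e$ for kept packets and $\tau_w(e)=\bot$ for discarded ones. Call layer $\ell$ \emph{spoiled} at an active $w$ if the working input on some link $e$ differs from $\val_e^\ell(\tau_w(e))$.

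Discarded packets and replaced payloads spoil no layer. A packet that passes a spot check spoils at most $3\theta_wL$ layers, since (iv) does not occur. Therefore
\begin{equation}
\text{at most }3\Delta\theta_wL\le\eta L\text{ layers are spoiled at }w.
\label{eq:spoil}
\end{equation}
In every other layer, $w$ sends $\val_e^\ell(\tau_w)$ on each outgoing link $e$.

Let $e$ go from an honest $u$ to an honest $w$. We claim that $w$ keeps this packet. If $u$ is inactive, its certificate is valid and contains no source, so the packet is kept whether or not $w$ is active. If $u$ is active, it sends the true header, so $w$ is active. By~\eqref{eq:spoil} and~\eqref{eq:theta}, the payload differs from $\val_e^\ell(\tau_u)$ in a fraction at most $3\Delta\theta_u\le\theta_w$ of the layers. A spot check thus observes a fraction at most $2\theta_w$, and passes.

Hence $\tau_w(e)=\tau_u\ne\bot$ on every link between honest nodes. The argument also shows that all nodes reachable from a source in $\G_Z$ are active.

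\emph{Step 4: The pattern.} For a $Z$-path $P$ ending at $w$, descend in the tree $\tau_w$ along the links of $P$, from last to first. Let $\tau[P]$ be the result, with $\tau[P]=\bot$ if the descent meets $\bot$. Put
\[
\Phi=\{P:\tau[P]=\bot\}.
\]
A $Z$-path with no node in $Z$ is a single link between honest nodes, and by Step 3 it is not in $\Phi$. So $(Z,\Phi)$ is a pattern.

Let $Y_P^\ell$ be given by~\eqref{eq:pattern} for layer $\ell$. We show that $Y_P^\ell=\val_e^\ell(\tau[P])$, where $e$ is the first link of $P$, by induction on the first node $u$ of $P$.
\begin{itemize}
\item If $P\in\Phi$, both sides are $\bot$.
\item If $P\notin\Phi$ and $u$ is honest, then $\tau[P]=\tau_u$, because $u$ has only one valid certificate. By induction, $Y_{e'}^\ell=\val_{e'}^\ell(\tau_u(e'))$ for all $e'\in\In(u)$.
\item If $P\notin\Phi$ and $u\in Z$, then $\tau[e'P]=\tau[P](e')$. By induction, $Y_{e'P}^\ell=\val_{e'}^\ell(\tau[P](e'))$ for all $e'\in\In(u)$.
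\end{itemize}
In the last two cases, applying $f_e^\ell$ gives the claim. In particular $Y_e^\ell=\val_e^\ell(\tau_w(e))$ for every link $e$ entering an honest $w$. Together with~\eqref{eq:spoil}, this proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:outer}}
We use a standard consequence of code concatenation~\cite{Forney}. For each $\rho\in(0,1)$ there is $\gamma\in(0,1)$ such that, at every large length, some binary code of rate at least $1-\rho$ can be encoded, and decoded from any fraction $\gamma$ of errors, in polynomial time.

For each $j$ with $k_j>0$, encode message $j$ with such a code of length $Lk_j$. Add a uniform mask and cut the result into $L$ layer inputs. Draw the $L$ layer codes independently from the given distribution.

For fixed messages, the layers are now independent and have uniform inputs. Under a fixed pattern, each layer has a decoding error with probability at most $\gamma/3$. By Hoeffding's inequality and a union bound, the probability that some pattern causes errors in more than $2\gamma L/3$ layers is at most $\Pi e^{-2\gamma^2L/9}$. Fix public masks and layer codes for which at most this fraction of the message tuples is bad in that sense.

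For any other tuple, and after changes in at most $\gamma L/3$ further layers, each sink is wrong in at most $\gamma L$ layers. After removing the mask, it holds each demanded codeword with at most a fraction $\gamma$ of bit errors, and so decodes correctly. \qed

\section{Proof of Theorem~\ref{thm:ach}}
Let $\G$ be acyclic. Choose $\rho$ with $(1-\rho)(R_j-\rho)>R_j-\epsilon$ for all $j$, and take $\gamma$ from Lemma~\ref{lem:outer}. Fix an erasure code of some blocklength $N_0$, with rates at least $R_j-\rho$ and error probability at most $\gamma/3$.

A sink that demands a nonempty message is reachable from a source in every $\G_Z$. Otherwise, erasing the links that leave $Z$ would make its output constant and its error probability at least $1/2$.

Take $\kappa$ from Lemma~\ref{lem:sim} with $\eta=\gamma/3$, and put
\[
\lambda=\lceil\kappa\ln(2\kappa N)\rceil,\qquad
L=\left\lfloor\frac{N-\kappa\lambda/\min_ec_e}{N_0}\right\rfloor .
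\]
Apply the scheme of Section~\ref{sec:code} to the layered code of Lemma~\ref{lem:outer}.
\begin{itemize}
\item \emph{Link usage:} Link $e$ carries at most $Lc_eN_0+\kappa\lambda\le c_eN$ bits.
\item \emph{Rate:} Since $LN_0/N\to1$, the rates are eventually at least $R_j-\epsilon$.
\item \emph{Error probability:} If the conclusions of both lemmas hold, all sinks decode correctly. Thus $P_e\le1/(2N)+\Pi e^{-2\gamma^2L/9}\le1/N$ for large $N$.
\item \emph{Secrets and complexity:} Secrets have at most $\kappa\lambda\log(2L)=O(\log^2N)$ bits. The running time was bounded in Section~\ref{sec:code}.
\end{itemize}
If $\G$ has cycles, the erasure code has parameters $(n_0,T)$. Apply the same construction on $\G^T$, with $n,n_0$ in place of $N,N_0$ in the definition of $L$. Node $v$ plays all the nodes $(v,r)$ and holds their secrets. Every attack on $\G$ is an attack on $\G^T$ in which nodes are activated in order of time, so the same bounds hold. \qed

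\section{Proof of Theorem~\ref{thm:conv}}
Let $R$ be achievable with arbitrary secrets. Fix $\rho\in(0,1)$ and take $\gamma$ from Lemma~\ref{lem:outer}. Choose a code with rates at least $R_j-\rho$ and $P_e\le\gamma/3$. If $\G$ has cycles, regard it as a code on $\G^T$. Extend its encoders and decoders by reading $\bot$ as the zero word. Each value of the secrets now specifies an erasure code.

Fix a pattern $(Z,\Phi)$. For a link $e$ from $Z$ to an honest $w$, Calvin can compute $Y_e$ from~\eqref{eq:pattern}. He needs only the secrets of $Z$ and the words that honest ancestors of $w$ have sent into $Z$. He sends $Y_e$, or the zero word if $Y_e=\bot$. The honest nodes then behave exactly as under the pattern.

So the random erasure code has error probability at most $\gamma/3$ under each pattern. Lemma~\ref{lem:outer} turns it into deterministic erasure codes with rates at least $(1-\rho)(R_j-\rho)$ and error probability tending to zero. Letting $\rho\to0$ gives $R\in\Rsel$. \qed

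\section{Proof of Theorem~\ref{thm:gap}}
Deleting $u_i$ shows $R_i\le1$ for $i=1,2$, and deleting $w_1$ shows $R_0\le1$. With the code of Section~\ref{sec:example}, this gives $\Rlink=\Rdel=[0,1]^3$.

\emph{Converse.} By Theorem~\ref{thm:ach}, it suffices to bound codes that resist Calvin. Take a code with $P_e\le\epsilon$, and let $K$ denote all its secrets. For $i=1,2$, let attack $i$ make $u_i$ send zero words. Let $W_i$ be the word on $w_i\to w_i'$ under attack $i$. It is a function of the messages and $K$.

Under attack $i$, the output of $t_i$ is a function of $(W_i,M_{3-i},K)$. Fano's inequality gives $I(M_i;W_i\mid M_{3-i},K)\ge(1-\epsilon)k_i-1$. Since $W_i$ has at most $N$ bits,
\[
H(W_i\mid M_1,M_2,K)\le N-(1-\epsilon)k_i+1 .
\]
Now let Calvin control $v$ and send to each $w_i$ the word that $v$ would send under attack $i$. The two bottlenecks carry $W_1$ and $W_2$ simultaneously, and $t_0$ decodes from $(W_1,W_2,K)$. Hence
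\[
(1-\epsilon)k_0-1\le H(W_1,W_2\mid M_1,M_2,K)\le2N-(1-\epsilon)(k_1+k_2)+2 .
\]
Letting $N\to\infty$ and $\epsilon\to0$ gives $R_0+R_1+R_2\le2$.

\emph{Achievability.} By time sharing and symmetry, it suffices to achieve $(R_0,R_1,R_2)=(0,1,1)$ and $(1,1,0)$. We modify the code of Section~\ref{sec:example}. Under any pattern, a packet tagged with a message does contain that message.

For $(0,1,1)$, let $w_i$ always forward $M_i$. Then $M_i$ travels on two routes with no common relay.

For $(1,1,0)$, let $w_2$ always forward $M_0$, and keep the rule of $w_1$. The message $M_1$ arrives directly unless $u_1$ is faulty. In that case $v$ either delivers $M_1$ or reports $\{1\}$, which makes $w_1$ forward it. The message $M_0$ arrives through $w_2$ unless $w_2$ or $w_2'$ is faulty. In that case the report is empty, and $w_1$ forwards $M_0$. \qed

\section{Proof of Theorem~\ref{thm:tight}}
By Theorems~\ref{thm:ach} and~\ref{thm:conv}, it suffices to prove $\Rdel\subseteq\Rsel$.

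\emph{Part (a).} The stated inequalities are cut-set bounds, so they hold on $\Rdel$. Let $R$ satisfy them. We use the algebraic method of~\cite{KM}. For a large integer $m$, split link $e$ into $\lfloor mc_e\rfloor$ unit links, and give message $j$ a total of $r_j=\max(0,\lfloor mR_j\rfloor-|\E|)$ symbols. These integers satisfy the rounded cut conditions. By the max-flow min-cut theorem, for every $Z$ and $t$ there are disjoint paths of unit links in $\G_Z$ that route all the symbols to $t$.

Take a linear code with indeterminate coefficients in characteristic $2$, reading $\bot$ as zero. Under a pattern $(Z,\Phi)$, the transfer matrix from the symbols to $t$ has polynomial entries. The coefficients that route along the paths above give it full column rank, since those paths avoid $Z$. Hence one of its maximal minors is a nonzero polynomial. There are finitely many patterns and sinks, so over a large field one choice of coefficients makes all these minors nonzero.

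Replace each symbol by a long vector, prefixed with a unit vector that identifies it. Each sink reads its transfer matrix from the prefixes and solves for the messages. The rates approach $r_j/m$, which tends to $R_j$.

\emph{Part (b).} We combine dispute control~\cite{BH,LV} with the relay rule of~\cite{DS}. Let $R\in\Rdel$ and $\epsilon>0$. Apply Lemma~\ref{lem:outer} with no faults to a code for $\G_Z$. This gives a number $T_Z$ and, for all large $n$, a deterministic $T_Z$-round code for $\G_Z$ with rates at least $R_j-\epsilon$ and error probability tending to zero with $n$. By repeating these codes and shortening messages, we may give them common message lengths and a common number $T$ of rounds, where $T$ is any common multiple of the $T_Z$.

We send $Q$ blocks of messages, followed by dummy blocks, in $Q+|\E|$ epochs. Each node keeps a state $(B,i)$, initially $(\emptyset,1)$. Here $B$ is a set of links and $i$ is the current block. Let $Z(B)$ be the first member of $\Z$ that is touched by every link of $B$. If there is none, or if a node's memory link is erased, the node sends only blank packets from then on. An epoch has three phases.
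\begin{itemize}
\item \emph{Data, $T$ rounds.} The nodes outside $Z(B)$ run the code for $\G_{Z(B)}$ on block $i$, labelling each packet with their state. If a link $e$ of that graph fails to deliver a packet labelled with the receiver's state, the receiver raises the \emph{alarm} $e$. A node that raises an alarm, or receives one in a correctly labelled packet, holds the first such alarm. It sends that alarm in place of data for the rest of the phase.
\item \emph{Flooding, $|\V|$ rounds.} In the first round, a node $v$ holding an alarm $e$ sends $e$ with the list $(v)$ on all its outgoing links. A node that receives an alarm with a list not containing itself appends itself, and forwards the pair on all its outgoing links in the next round.
\item \emph{Update.} Each node adds to $B$ the alarm it held and all alarms it received during flooding. If $B$ is unchanged, it increases $i$, and a sink records its decoded block.
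\end{itemize}
The control information has length independent of $n$.

Fix a pattern $(Z,\Phi)$. Recall that every copy of a node of $Z$ follows these rules, with some links disconnected. We show by induction on epochs that the honest nodes share one state and that every link of their set $B$ touches $Z$. In particular $Z(B)$ exists.

An alarm raised by a copy names one of its own incoming links. An alarm raised by an honest node names a link with tail in $Z$, since an honest tail labels its packets correctly. So every alarm touches $Z$.

Next suppose that an honest $w$ learns an alarm. If it held the alarm, it sends it in the first flooding round. Otherwise consider the first flooding round $r$ in which it receives the alarm. The accompanying list has $r$ distinct nodes. It does not contain $w$, since only $w$ appends $w$. Thus $r<|\V|$, and $w$ forwards the alarm in round $r+1$. In both cases all honest out-neighbours of $w$ learn it. By strong connectivity of $\G_Z$, so do all honest nodes. This completes the induction.

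An alarm held in state $(B,i)$ names a link of $\G_{Z(B)}$, and no such link is in $B$. So in an epoch that leaves $B$ unchanged, no honest node holds an alarm. Moreover, any data packet labelled $(B,i)$ was computed from a complete set of earlier data packets with that label. By induction on rounds, it equals the corresponding packet of the fault-free run on $\G_{Z(B)}$. In such an epoch the sinks therefore record the fault-free decoding of block $i$.

The set $B$ grows in at most $|\E|$ epochs, so all $Q$ blocks are completed. An error requires one of $Q|\Z|$ fault-free runs to fail, which has probability tending to zero with $n$. The limiting rates are at least
\[
(R_j-\epsilon)\,\frac{Q}{Q+|\E|}\cdot\frac{T}{T+|\V|}.
\]
Letting $Q,T\to\infty$ and $\epsilon\to0$ gives $R\in\Rsel$. \qed

\section{Proofs of Corollaries~\ref{cor:pair} and~\ref{cor:dist}}
\label{app:cor}
\emph{Corollary~\ref{cor:pair}.} Index the sources by $[q]$, take $L=m^q$, and index the layers by $[m]^q$. The secret of the pair $(s,w)$ has the five parts listed in Section~\ref{sec:code}, now with positions $p_{s,w,i}\in[m]$. For $w=s$ it is private randomness. We make three changes to the scheme.
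\begin{itemize}
\item The $i$th sample of $w$ is the layer $(p_{1,w,i},\dots,p_{q,w,i})$. For each $i$, the string $\Gamma_{s,w}$ encrypts the inputs of $s$ in all $m^{q-1}$ layers whose $s$th coordinate is $p_{s,w,i}$. The samples remain independent and uniform, and each source covers all of them.
\item Each source builds its own header from its own secrets. A node forwards every header it has created or accepted, one per source. It discards any packet that lacks an accepted header for some source occurring in its certificate. All nodes are active.
\item A certificate is signed and tested with the keys of the first source, in index order, that occurs in it. A certificate in which no source occurs is invalid.
\end{itemize}
Enlarge the fields to hold the longer strings. For $\lambda=O(\log L)$, the overheads and secrets have $O(\lambda m^{q-1}+\lambda\log m)=o(L)$ bits.

Steps 1 and 2 of Appendix~\ref{app:sim} apply to the keys of each source. Event (iii) has one new case, a forgery under a key with which the honest node $u$ did not sign. Under the same conditioning, that polynomial $a_u$ is uniform on at least $2^\lambda$ values, independently of $b_u$ and the transcript. So the bound $2^{-\lambda}$ still holds.

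For Step 3, argue in topological order. By the reachability assumption, an honest node is a source or has an honest in-neighbour, whose packet it keeps. Its certificate therefore contains a source and is valid. Its packets carry all the required headers, and they pass the spot checks as before. Step 4 is unchanged. The proof of Theorem~\ref{thm:ach} now applies with $N=LN_0+o(L)$. \qed

\emph{Corollary~\ref{cor:dist}.} As in the proof of Theorem~\ref{thm:conv}, a code with arbitrary secrets is a random erasure code that meets the same distortion bounds under each pattern.

Now take any erasure code, random or not, whose expected distortion at sink $t$ is at most $D_t+\epsilon$ under each pattern. Run $L$ independent draws on consecutive source blocks. By Hoeffding's inequality and a union bound, with probability $1-e^{-\Omega(L)}$ the distortion averaged over layers is at most $D_t+2\epsilon$ for all sinks and all patterns at once. Fix draws for which this holds with at least that probability over the sources. The result is a deterministic erasure code.

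Apply Lemma~\ref{lem:sim} to it with $\lambda=\lceil\log L\rceil$. If the distortions lie in $[0,d]$, the expected distortion against Calvin is at most $D_t+2\epsilon+\eta d+o(1)$, and the loss of rate is $o(1)$. Since $\epsilon$ and $\eta$ are arbitrary, the three sets of operating points coincide. \qed

\section{Table of Notations}
\begin{center}
\small
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\
\hline
$\Z$, $Z$ & family of corruptible sets; the set Calvin controls\\
$(Z,\Phi)$, $\Pi$ & selective erasure pattern; number of patterns\\
$\Rsel$, $\Rlink$, $\Rdel$ & regions for selective erasures, link failures and known deletions\\
$N$, $L$, $\lambda$ & blocklength; number of layers; samples per node\\
$\tau$, $\val_e^\ell(\tau)$ & a view; the word it prescribes on link $e$ in layer $\ell$\\
$(\mu,\sigma)$, $(C,h)$ & certificate; header\\
$\eta$, $\theta_w$ & overall tolerance; tolerance at node $w$\\
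\hline
\end{tabular}
\end{center}

\end{document}
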